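# Sparsity, violations and running time in the partial covering 0–1 integer program

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial covering 0–1 integer program (PCIP), each of $m$ covering constraints has at most $f$ variables, and up to $p$ constraints may be violated. Takazawa, Mizuno and Kitahara obtained the ratio $\max\{f,p+1\}$ and asked whether the ratio $f$ is always attainable. We give a trade-off between the ratio, $f$, $p$ and the running time. Put $\mu(\varphi)=3+\min\{1/\varphi,\ (1+\varphi)/(1+2\varphi)\}$, and fix $\varphi$ and $\mu<\mu(\varphi)$. Suppose that $f\le R^{\varphi}$ and that $R$ is at least a suitable power of $\log(4pf)$. We attain both ratios $\max\{f,R\}$ and $R+O(\log m)$, in time $(2pf)^{O(\lceil p/R^{\mu}\rceil)}$ times a polynomial. For every finite $\varphi$, we also construct instances just above the curve $p=R^{\mu(\varphi)}$ whose gap cannot be detected by low-degree polynomials. If these instances are hard for polynomial-time algorithms, as the low-degree heuristic predicts, then the whole curve is optimal for polynomial time. Under that hypothesis, the threshold for the ratio $f$ is $p=f^{11/3}$.

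**keywords:** Approximation algorithms, Partial covering 0–1 integer program, Knapsack cover inequalities, Low-degree method.

## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. Given $c_j\ge0$, $u_{ij}\ge0$, $d_i>0$ and an integer $p$, we study

$$\text{PCIP}\quad\left|\ \begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j+d_it_i\ge d_i,&\forall i\in M,\\ &\sum_{i\in M}t_i\le p,\\ &x\in\{0,1\}^N,\ t\in\{0,1\}^M.\end{array}\right.\tag{1}$$

We write $f=\max_i|\{j\mid u_{ij}>0\}|$. Table 1 lists polynomial-time ratios for (1) and its special cases.

Table 1: Ratios for PCIP and its special cases

| Problems | Restrictions | Ratios |
|---|---|---|
| Covering 0–1 program (CIP) | $p=0$ | $f$ [4]; $O(\log m)$ [12] |
| Partial set cover | $u_{ij}\in\{0,1\}$, $d_i=1$ | $f$ [9] |
| Minimum $k$-union | $u_{ij}\in\{0,1\}$, $d_i=\sum_ju_{ij}$, $c_j=1$ | $m^{1/4+\varepsilon}$ [5] |
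| Partial set multi-cover (PSMCP) | $u_{ij}\in\{0,1\}$, $d_i$ an integer | $\tilde O(\sqrt m)$ [16] |
| PCIP | none | $\max\{f,p+1\}$ [18] |
| PCIP | $f\le p^{\psi}$ | $p^{\theta(\psi)+\varepsilon}+O(\log m)$ (this paper) |

Ran et al. [15] asked whether PSMCP has an $f$-approximation. Takazawa, Mizuno and Kitahara [18] found one for PCIP when $p\le f-1$, and asked whether this condition can be dropped. The link with densest $k$-subgraph shows that, under the Exponential Time Hypothesis, some condition is needed for polynomial time [14]. What remains is to find how the best ratio depends on $f$ and $p$.

### Contribution

For $\varphi\in(0,\infty]$ define

$$\mu(\varphi)=3+\min\Big\{\frac1\varphi,\ \frac{1+\varphi}{1+2\varphi}\Big\},\qquad \mu(\infty)=3.\tag{2}$$

Theorem 1 gives the ratios $\max\{f,R\}$ and $R+O(\log m)$ when $f\le R^\varphi$ and $R$ is at least a suitable power of $\log(4pf)$. The running time is polynomial for $p\le R^{\mu(\varphi)-\varepsilon}$. Beyond that point its exponent is proportional to $p/R^{\mu(\varphi)-\varepsilon}$.

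In particular, for $f\le p^\psi$ we obtain the ratio $p^{\theta(\psi)+\varepsilon}+O(\log m)$ in polynomial time, where

$$\theta(\psi)=\begin{cases}\big(1-7\psi+\sqrt{1+18\psi+49\psi^2}\big)/8&\text{if }0<\psi\le1/\sqrt5,\\[2pt] \big(\sqrt{9\psi^2+4\psi}-3\psi\big)/2&\text{if }\psi\ge1/\sqrt5.\end{cases}\tag{3}$$

This exponent rises from $1/4$ to $1/3$. The weights and costs are arbitrary.

Theorem 2 is an unconditional lower bound against low-degree tests, and it matches (2) at every finite $\varphi$. Its instances belong to PSMCP, with unit costs and a constant requirement. Hardness for all polynomial-time algorithms follows only under a hypothesis stated in Section 4.

Several ideas come from earlier work.

- We alternately expand a set and intersect it with guessed neighborhoods, as in the log-density algorithms of [2, 5]. Spending more time by guessing larger sets also goes back to [2].
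- Our initial purchase is related to the removal of high-degree elements in [5, 6] and to approximately stable committees [11].
- One pruning argument uses Rosenthal's potential [17].
- The lower bound combines the coordinate-degree method [10, 13], conditioning on the absence of small dense subhypergraphs [7], and planting with matched low-order moments [8].

### Assumption and Notation

We assume that (1) is feasible and that $p\ge1$. Its optimal value is $OPT$. We call the covering constraints *rows*. A set $S\subseteq N$ *satisfies* row $i$ if $\sum_{j\in S}u_{ij}\ge d_i$. For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$. Logarithms are binary unless a base is shown.

A vector $b\in[0,1]^N$ is *valid* for row $i$ if $b_j=0$ whenever $u_{ij}=0$, and $b(S)\ge1$ whenever $S$ satisfies $i$. Averages of valid vectors are valid. Put $d_i(A)=\max\{0,d_i-\sum_{j\in A}u_{ij}\}$. When $d_i(A)>0$, the knapsack cover vector

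$$a^A_{ij}=\min\{1,u_{ij}/d_i(A)\}\quad(j\notin A),\qquad a^A_{ij}=0\quad(j\in A)$$

is valid for $i$ [4].

## 2 Main algorithm

The main algorithm reduces (1) to instances with at most $3p$ rows and passes them to a subalgorithm. We proceed in three stages:

1. We state the guarantee of the subalgorithm, which is proved in Section 3.
2. We recall how to round fractional vectors.
3. We give the reduction and derive the ratios.

**Lemma 1.** *Fix $\varphi\in(0,\infty]$ and $0<\mu<\mu(\varphi)$. There is a constant $C$ with the following property. Suppose that some set satisfies $k$ of the $m$ rows, that $R\ge\log^C(16mn)$, and that $f\le R^\varphi$. Then the subalgorithm finds a set satisfying at least $k$ rows, at a cost of at most $R$ times the minimum. Its running time is $(2mn)^{O(\lceil m/R^\mu\rceil)}$ times a polynomial in the input length.*

A vector $z\ge0$ *covers* row $i$ if some $A\subseteq\{j\mid z_j\ge1\}$ has $d_i(A)=0$ or $\sum_ja^A_{ij}\min\{z_j,1\}\ge2$. Increasing $z$ preserves this property.

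To *test* $z$ on row $i$, we try $A=\{j\mid z_j\ge1\}$. If the test fails, it returns a valid vector $a$ with $a\cdot z<2$.

**Lemma 2** (cf. [12])**.** *Given $z$ and rows that it covers, with their sets $A$, we can find in polynomial time a set of cost $O(\log 2m)\,c\cdot z$ that satisfies these rows.*

*Proof.* Choose each $j$ independently with probability $\min\{1,\lambda z_j\}$, where $\lambda=\Theta(\log2m)$. Fix a row and its set $A$, all of which is chosen. If the variables chosen with certainty do not satisfy the row, their $a_i^A$-weight is below 1. The other variables then have expected chosen weight at least $\lambda$, in terms of size at most 1. By a Chernoff bound the row fails with probability at most $1/(4m)$. Markov's inequality bounds the cost, and conditional expectations remove the randomness. □

Step 1 below is the primal-dual procedure of [18], stopped early. Every call to the subalgorithm uses the ratio $R'=(R-6)/2$ and ignores variables outside the given rows.

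**The main algorithm**

**Input:** An instance of (1) and a number $R$.

**Step 0:** If $m<3p$, call the subalgorithm with $k=m-p$ and stop.

**Step 1:** Set $S_1=\emptyset$. While $S_1$ violates at least $3p$ rows, let every violated row $i$ charge each variable $j$ at the rate $a^{S_1}_{ij}$. Add a variable to $S_1$ when its total charge reaches its cost, one variable at a time. Let $q_{ij}$ be the final charge of $i$ to $j$.

**Step 2:** Choose a set $K$ of exactly $3p$ rows that were violated before the last addition, including all rows that are still violated. Put $c'_j=\sum_{i\notin K}q_{ij}$ and $c''=c-c'$. Call the subalgorithm on $K$ with costs $c''$ and $k=2p$, obtaining $S_2$.

**Step 3:** Guess $v\in[OPT,2OPT]$. Find $(x,t)\in[0,1]^{N}\times[0,1]^{M}$ with $c\cdot x\le v$ and $\sum_it_i\le p$, such that $4x$ passes the test on every row with $t_i\le1/2$. Round $4x$ for these rows to a set $S_3$. Call the subalgorithm on $K'=\{i\mid t_i>1/2\}$ with $k=\max\{0,|K'|-p\}$, obtaining $S_4$.

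**Step 4:** Output the cheaper of $S_1\cup S_2$ and $S_3\cup S_4$.

**Theorem 1.** *Fix $\varphi\in(0,\infty]$ and $0<\mu<\mu(\varphi)$. There is a constant $C$ such that, whenever $R\ge\log^C(4pf)$ and $f\le R^\varphi$, the main algorithm has ratio at most*

$$\min\big\{\max\{f,R\},\ R+O(\log m)\big\}.$$

*It is deterministic and runs in time $(2pf)^{O(\lceil p/R^\mu\rceil)}$ times a polynomial in the input length.*

*Proof.* Each call has at most $3p$ rows and $3pf$ variables. Since $\mu(\cdot)$ is continuous and $C$ is large, Lemma 1 applies to $R'$ with slightly larger $\varphi$ and $\mu$. Both candidates are feasible.

Let $S^*$ be optimal. Let $z$ be the duration of Step 1 and $z_i\le z$ the time for which row $i$ charges. Then $z_i=z$ on $K$. We have $q_i(N)\le fz_i$, and $q_i(S^*)\ge z_i$ if $S^*$ satisfies $i$. Therefore

$$c'(S^*)\ge\sum_{i\notin K}z_i-pz,\qquad c''(S^*)\ge2pz.$$

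It follows that $c'(N)\le f\,c'(S^*)+\frac f2c''(S^*)$.

A row $i\in K$ is violated by $S_1$ without its last variable. So at any moment it charges those variables at a total rate below 1, and it charges the last variable at a rate of at most 1. Hence

$$c''(S_1)=\sum_{i\in K}q_i(S_1)\le6pz\le3c''(S^*).$$

Also $c''(S_2)\le R'c''(S^*)$. Adding these bounds gives

$$c(S_1\cup S_2)\le f\,c'(S^*)+\big(\tfrac f2+3+R'\big)c''(S^*)\le\max\{f,R\}\,OPT.$$

In Step 3, a failed test gives a violated inequality $a\cdot x+t_i\ge1$ that holds for all solutions of (1). So the ellipsoid method finds the required point. We have $|K'|<2p$, and $S^*$ satisfies at least $|K'|-p$ rows of $K'$. Thus $c(S_3\cup S_4)\le(O(\log m)+R')\,OPT$. □

**Corollary 1.** *Fix $\varepsilon>0$ and $\psi>0$.*

*(a) PCIP has a polynomial-time $f$-approximation when $p\le f^{11/3-\varepsilon}$. For arbitrary $p$, if $f\ge\log^C(4pf)$ for a suitable constant $C$, it has an $f$-approximation in time $(2pf)^{O(\lceil p/f^{11/3-\varepsilon}\rceil)}$ times a polynomial.*

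*(b) When $f\le p^\psi$, the ratios $\max\{f,p^{\theta(\psi)+\varepsilon}\}$ and $p^{\theta(\psi)+\varepsilon}+O(\log m)$ are attainable in polynomial time.*

*Proof.* For (a), take $R=f$ and $\varphi=1$. For (b), note that (3) solves $\theta\,\mu(\psi/\theta)=1$, and take $R=p^{\theta(\psi)+\varepsilon}$ and $\varphi=\psi/\theta(\psi)$. In the polynomial-time statements, the lower bound on $R$ can fail only for bounded $p$. We then enumerate the violated rows and use the algorithms for CIP [4, 12]. □

## 3 Subalgorithm

Put $\ell=\lceil\log(16mn)\rceil$ and $\eta=4-\mu$. Fix a small $\delta$ with $0<\delta\le\min\{\eta,1\}$, and set $P=\lceil m/R^{\mu-2\delta}\rceil$. We obtain the ratio $O(\ell^4R)$ in time $(2mn)^{O(P)}$ times a polynomial. Lemma 1 then follows by dividing $R$ by $O(\ell^4)$ and slightly increasing $\varphi$ and $\mu$.

The case of optimum zero is trivial. Otherwise we try polynomially many scalings, so we may assume that the optimum lies in $[1/8,1/4]$. Delete the variables of cost above $1/4$. Raise every other cost to the least power of two that is at least $\max\{c_j,1/(4n)\}$. An optimal set $S^*$ now has $c(S^*)\le1$. We may assume $R\le n$, since otherwise we can buy every variable.

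### Neighborhoods

Order the variables of row $i$ by non-increasing $u_{ij}$. Write $j'\preceq_ij$ if $j'$ equals or precedes $j$.

Treat each cost value $c$ separately, and let $V_1$ be the set of variables of that cost. Round $r=1,\dots,\ell$ starts with $V=V_r$ and repeats the following until $V$ is empty.

For $j\in V$ and a row $i$ containing $j$, put $\rho_{ij}=|\{j'\in V\mid j'\preceq_ij\}|$. Each row contributes at most $\ell$ to $\sum_{j\in V}\sum_i1/\rho_{ij}$. So some $j\in V$ has $\sum_i1/\rho_{ij}\le m\ell/|V|$. Record

$$\rho^r_{ij}=\rho_{ij},\qquad x^r_j=\min\{1,R/(c|V|)\},$$

and remove $j$ from $V$. Variables removed later receive values $x^r$ at least as large.

At the end of the round, set $V_{r+1}=\{j\in V_r\mid x^r_j<1\}$. For $j\in V_{r+1}$ and a power of two $w\le2n$, the *neighborhood* of $j$ with label $(r,w)$ is $Q_j^{r,w}=\{i\mid\rho^r_{ij}\le w\}$. Finally put $x_j=\max_rx_j^r$. Then

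$$c\cdot x=O(\ell^3R),\qquad x_j\ge1/n,\qquad|Q_j^{r,w}|\le\ell\,w\,x^r_jc_j\,m/R.\tag{4}$$

### Advances and certificates

The subalgorithm deletes rows as it covers them. From now on, $k$ is the number of rows still needed, all sets of rows are restricted to the remaining rows, and $m$ keeps its initial value. A *block* is a set of at most $k$ rows.

An *advance* is a nonempty block $W'$ and a vector $y\ge0$ such that $8x+y$ covers $W'$ and $c\cdot y\le32\ell R|W'|/k$.

A *certificate* for a block $W$ consists of valid vectors $b_i$ $(i\in W)$ with

$$b_i\cdot x\le\tfrac14\quad(i\in W),\qquad\sum_{i\in W}b_{ij}\le c_jk/R\quad(j\in N).\tag{5}$$

**Lemma 3.** *For any block $W$, we can find an advance or a certificate in polynomial time.*

*Proof.* Given a probability vector $w$ on $N$, put $y_j=w_jR/(kc_j)$, so that $c\cdot y=R/k$. Let $\vartheta$ range over the powers of two in $(1/(16k),1]$. There are at most $2\ell$ of them. Let $W_\vartheta$ consist of the rows of $W$ on which $8x+y/\vartheta$ passes the test. If $\vartheta|W_\vartheta|\ge1/(32\ell)$ for some $\vartheta$, then $(W_\vartheta,y/\vartheta)$ is an advance.

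Otherwise $W_1=\emptyset$. Let $\vartheta_i$ be the least $\vartheta$ with $i\notin W_\vartheta$. The failed test gives a valid $a_i$ with $a_i\cdot x<1/4$ and $a_i\cdot y<2\vartheta_i$. Moreover

$$\sum_i\vartheta_i\le\tfrac18+\sum_\vartheta2\vartheta|W_\vartheta|\le\tfrac14.$$

Hence the loads $g_j=\frac{R}{kc_j}\sum_ia_{ij}$, which lie in $[0,4nR]$, satisfy $\sum_jw_jg_j\le1/2$. Update $w$ by multiplicative weights [1]. Unless an advance appears, after polynomially many rounds every average load is at most 1. The averages of the vectors $a_i$ then form a certificate. □

### Slots and operations

A *family* $\mathcal U$ is an indexed list of sets of rows. A single set is a family with one member. An *incidence* is a pair $(Q,i)$ with $i\in Q\in\mathcal U$. Let $Z$ be the number of incidences. A row is *heavy* if it lies in more than $Z/k$ members. There are at most $k$ heavy rows.

Ignore the heavy rows and cut each member $Q$ into at most $\lceil|Q|/k\rceil$ pieces of size at most $k$. Distribute the pieces among $\lceil Z/k\rceil$ groups so that:

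- each group has total size $O(\ell k)$;
- each row lies in $O(\ell)$ pieces of each group.

A random distribution works by Chernoff bounds, and conditional expectations find one. Cut the union of each group into $O(\ell)$ blocks, and apply Lemma 3 to them.

Give variable $j$ a fixed set of $\lfloor2nc_jk/R\rfloor$ *slots*. Within each block, assign $\lfloor2nb_{ij}\rfloor$ of them to row $i$, disjointly. This is possible by (5). An incidence $(Q,i)$ *holds* the slots that $i$ receives in the group of its piece. Thus

$$\text{a slot is held by }O(\ell^2Z/k)\text{ incidences, and by }O(\ell^2\lceil|Q|/k\rceil)\text{ incidences of one member }Q.\tag{6}$$

We use five operations on families.

- **Guess.** Take the union of at most $P$ members.
- **Unite.** For an integer $\omega$, take the set of rows lying in at least $\omega$ members.
- **Thin.** Choose at most $P$ slots, and keep the incidences that hold one of them.
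- **Select.** Choose at most $P$ slots, and keep the whole members that hold one of them. The slots may instead be assigned in a thinning of the family. We then keep the corresponding original members.
- **Expand.** Given a block $W$ with its certificate, choose a label $(r,w)$ and powers of two $b,\xi,h,H$. Form the family of all neighborhoods $Q_j^{r,w}$ of size at most $H$ such that $x_j\ge\xi$ and $b_{ij}\ge b$ for at least $h$ rows $i\in W$.

All numerical parameters lie between $(2mn)^{-O(1)}$ and $(2mn)^{O(1)}$. The constant $C_1$ below depends only on $\varphi$ and $\mu$.

**The subalgorithm**

**Input:** The rows, the costs, $k$ and $R$.

**Step 0:** Compute $x$ and the neighborhoods. Set $z=8x$.

**Step 1:** If $k=0$, round $z$ for the deleted rows by Lemma 2 and stop.

**Step 2:** Start from the set of all rows, the family of all neighborhoods, and every set of at most $P$ rows. Generate every family obtainable by at most $C_1$ operations. Cut each generated member $Q$ into $\lceil|Q|/k\rceil$ blocks and apply Lemma 3 to them. As soon as any call to Lemma 3 returns an advance $(W',y)$, add $y$ to $z$, delete $W'$, decrease $k$ by $|W'|$, and return to Step 1.

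The advances cost $O(\ell^2R)$ in total, so the output costs $O(\ell^4R)$. The running time is as claimed. It remains to show that Step 2 always finds an advance.

Suppose that it does not. The set $S^*$ satisfies at least $k$ remaining rows. Let $T_0$ consist of $k$ of them. Summing (5) over $j\in S^*$ shows that every generated set $W$ has

$$|W\cap T_0|\le\lceil|W|/k\rceil\,k/R.\tag{7}$$

In particular $k/R\ge P$, since otherwise a set of $\lfloor k/R\rfloor+1$ rows of $T_0$ would violate (7). Define $\beta>0$ and $L$ by

$$k/R=PR^{\beta-\delta},\qquad L=2-\eta-\beta.$$

Then $m/(kR)\le R^{L-\delta}$.

We write $A\lesssim B$ for $A\le\ell^{O(1)}B$. Only boundedly many operations occur, so for large $C$ every hidden factor is smaller than $R^{\delta/2}$. Classifying a positive, polynomially bounded quantity by powers of two costs only such a factor.

### The structure of the optimal set

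Let $\mathcal Q^*$ be the indexed family of all neighborhoods of variables in $S^*$. Write $c_Q=c_j$ when $Q$ is a neighborhood of $j$. Then $\sum_{Q\in\mathcal Q^*}c_Q\lesssim1$.

**Lemma 4.** *There are $T\subseteq T_0$ with $|T|\gtrsim k$ and a number $\Gamma\ge0$ with the following properties, where $g=\min\{\varphi,\Gamma\}$.*

*(a) Every $i\in T$ has $\sum_{Q\in\mathcal Q^*,\,Q\ni i}c_Qk/|Q\cap T|\lesssim1$.*

*(b) Let $i\in T$ and let $b_i$ belong to a certificate. There is a subset of $S^*$ of $b_i$-weight at least $1/4$ in which every $j$ has $b_{ij}\ge1/(4n)$ and a neighborhood $Q$ with*
$$|Q\cap T|\gtrsim R,\qquad|Q|\lesssim|Q\cap T|\,R^{L-\delta}\max\{1,x_jR^g\}.$$

*(c) If $\Gamma>0$, some union $W$ of at most $P$ neighborhoods has $|W\cap T|\gtrsim\min\{PR^{1+\Gamma},k\}$ and $|W|\lesssim R^{L-\delta}|W\cap T|$.*

*Proof.* For $i\in T_0$, let $S_i$ consist of the variables $j\in S^*$ of row $i$ with $x_j<1$. For $j\in S_i$ put

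$$Y_{ij}=\sum_{j'\notin S^*,\ j'\preceq_ij}x_{j'}.$$

Use the sets $V_r$ of cost $c_j$. The numbers $|\{j'\in S^*\cap V_r\mid j'\preceq_ij\}|$ are non-increasing in $r$ and lie in $[1,n]$. Fix a round $r\le\ell$ after which at least half of these variables remain, and let $n_{ij}$ be their number before that round.

Let $j'\in V_r$ with $j'\preceq_ij$. Each variable counted by $\rho^r_{ij'}$ either is one of these $n_{ij}$ variables or contributes at least $x^r_{j'}$ to $Y_{ij}$. Hence

$$x^r_{j'}\rho^r_{ij'}\le Y_{ij}+x^r_{j'}n_{ij}.\tag{8}$$

Let $Q_{ij}$ be the neighborhood $Q_j^{r,w}$ containing $i$ with the least $w$. By (4) and (8),

$$|Q_{ij}|\lesssim(Y_{ij}+x_jn_{ij})\,c_jm/R.\tag{9}$$

Let $\Delta_i$ be the maximum of $R$ and the numbers $n_{ij}c_jk$ over those $j\in S_i$ with $n_{ij}>Y_{ij}$. Choose $\Delta=R^{1+\Gamma}\in\{R,2R,4R,\dots\}$ so that $T_1=\{i\in T_0\mid\Delta/2<\Delta_i\le\Delta\}$ has $\gtrsim k$ rows.

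**(a):** Consider

$$\Psi(T)=\sum_{Q\in\mathcal Q^*}c_Q\Big(1+\frac12+\dots+\frac1{|Q\cap T|}\Big)\lesssim1.$$

Deleting $i$ from $T$ decreases $\Psi$ by $\sum_{Q\ni i}c_Q/|Q\cap T|$. Starting from $T_1$, delete rows as long as some deletion decreases $\Psi$ by more than $2\Psi(T_1)/|T_1|$. At least half of $T_1$ remains. This defines $T$ and proves (a).

**(b):** Put $D_j=|Q_{ij}\cap T|$ and $\pi_j=c_jk/D_j$. By (a), $\sum_{j\in S_i}\pi_j\le\Lambda$ for some $\Lambda\lesssim1$. Call $j\in S_i$ *replaceable* if $\pi_jY_{ij}>\Lambda$. If $j$ is replaceable, every replaceable $j'\preceq_ij$ has $\pi_{j'}>\Lambda/Y_{ij}$. So there are at most $\lfloor Y_{ij}\rfloor$ such variables.

List the variables of row $i$ outside $S^*$ in their order, as consecutive intervals of lengths $x_{j'}$. Pick those whose intervals meet a uniformly random shift of $\mathbb Z$. Each $j'$ is picked with probability $x_{j'}$, and at least $\lfloor Y_{ij}\rfloor$ picked variables precede $j$. We can therefore exchange all replaceable variables for distinct picked ones of no smaller weight, and row $i$ stays satisfied.

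Apply validity of $b_i$ to the resulting set and take expectations. The picked variables, together with those of $S^*$ having $x_j=1$, contribute at most $b_i\cdot x\le1/4$. So the non-replaceable variables of $S_i$ have $b_i$-weight at least $3/4$. Discard those with $\pi_j>4\Lambda b_{ij}$ and those with $b_{ij}<1/(4n)$. Each kind has weight at most $1/4$.

For every remaining $j$, (5) gives

$$D_j\gtrsim c_jk/b_{ij}\ge\max\{R,c_jk\},\qquad Y_{ij}c_jk\le\Lambda D_j.$$

The first term of (9) is thus $\lesssim D_jm/(kR)$. So is the second, unless $n_{ij}>Y_{ij}$. In that case

$$n_{ij}c_jk\le\min\{\Delta,fc_jk\}\lesssim D_j\min\{\Delta/R,f\}\le D_jR^g.$$

This proves (b).

**(c):** For $i\in T$ take $j$ attaining $\Delta_i$, with its round $r$. At least $n_{ij}/2$ variables $j'\preceq_ij$ lie in $S^*\cap V_{r+1}$, and their total cost is at least $\Delta/(4k)$. By (4) and (8), each has a neighborhood that contains $i$ and has size $\lesssim\Delta m/(kR)$.

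Suppose that at least half of $T$ lies outside the current union. Averaging with the weights $c_Q$ gives one of these small neighborhoods containing $\gtrsim\Delta$ new rows of $T$. Add it, and repeat until $P$ neighborhoods are used or half of $T$ is reached. □

### The effect of the operations

A generated set $W$ has *type* $(s,e)$ if

$$|W\cap T|\gtrsim PR^s,\qquad|W|\lesssim R^{e-\delta}|W\cap T|.$$

A generated family $\mathcal U$ has *type* $(y,e,\gamma)$ if it has a nonempty subfamily $\mathcal U^*$, and there are numbers $D,H,\omega$, such that:

- every member of $\mathcal U$ has at most $H$ rows;
- every member of $\mathcal U^*$ contains $D$ *designated* rows of $T$, and no row is designated more than $\omega$ times;
- $D\gtrsim R$ and $H\lesssim DR^{L+\gamma-\delta}$;
- $|\mathcal U^*|D/\omega\gtrsim PR^{y+1}$ and $|\mathcal U|\lesssim R^e|\mathcal U^*|$.

By (7), a nonempty generated set with $|W|\lesssim R^{1-\delta}|W\cap T|$ has at most $k$ rows. Also by (7), a set of type $(s,e)$ with $s\ge\beta$ has more than $k$ rows. Consequently,

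$$\text{no set has type }(s,e)\text{ with }s\ge\beta\text{ and }e\le1.\tag{10}$$

The variables of $S^*$ have at most $2nk/R$ slots. Add dummy slots to make their number $\lceil2nk/R\rceil$. A *random slot* is a uniform choice among these. Each incidence whose row lies in $T$ and is not heavy holds at least $n$ slots of $S^*$. Mark exactly $n$ of them. A random slot is one of these marked slots with probability $\Theta(R/k)$.

**Lemma 5.**

*(a) Some generated set has type $(1,L)$. A set of type $(s,e)$ with $s\ge\beta$ yields one of type $(s-\beta,e-1)$.*

*(b) A family of type $(y,e,\gamma)$ yields a set of type $(y+1,e+\gamma+L)$.*

*(c) Let $\varphi<\infty$. A set of type $(s,e)$ with $e\le1$ yields a family of type $(s,e+\varphi',\gamma)$, where $\varphi',\gamma\ge0$ and either $\gamma=0$ and $\varphi'\le\varphi$, or $\gamma+\varphi'=g$.*

*Proof.* **(a):** A single set $W$ with $|W|\ge k$ has no heavy rows. Thin it with $P$ random slots. By (6), $\lesssim|W|P/k$ rows remain. For some choice, $\gtrsim|W\cap T|PR/k$ rows of $T$ remain. Apply this to the set of all rows for the first claim, and to the given set for the second.

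**(b):** For some $\omega'\le\omega$, the rows designated between $\omega'$ and $2\omega'$ times number $\gtrsim|\mathcal U^*|D/\omega'$. Unite with threshold $\omega'$. The result contains these rows and has size at most $|\mathcal U|H/\omega'$.

**(c):** The set $W$ is a block. Consider the pairs $(i,j)$ supplied by Lemma 4(b) for $i\in W\cap T$. Classify them by the cost $c=c_j$, by the label of $Q$, and by powers of two $b,\xi,D,H$ with

$$b\le b_{ij}<2b,\quad\xi\le x_j<2\xi,\quad D\le|Q\cap T|<2D,\quad H/2<|Q|\le H.$$

Some class has $\gtrsim|W\cap T|/b$ pairs. For some power of two $h$, there are $\gtrsim|W\cap T|/(bh)$ variables lying in at least $h$ pairs of this class. Their neighborhoods form $\mathcal U^*$. Expand with these parameters to obtain $\mathcal U\supseteq\mathcal U^*$.

By (5), $h\le ck/(Rb)$. By Lemma 4(a), we may take $\omega\lesssim D/(ck)$. Hence

$$|\mathcal U^*|D/\omega\gtrsim|W\cap T|\,ck/(bh)\ge|W\cap T|\,R.$$

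By (5) again, a row has at most $\min\{f,1/(b\xi)\}$ variables with $b_{ij}\ge b$ and $x_j\ge\xi$. Thus

$$|\mathcal U|/|\mathcal U^*|\lesssim\min\{f,1/\xi\}\,|W|/|W\cap T|.$$

Take $\varphi'=\min\{\varphi,-\log_R\xi\}$ and $\gamma=\max\{0,g+\log_R\xi\}$. Lemma 4(b) gives the bounds on $D$ and $H$. □

**Lemma 6.** *Let a generated family have $Z$ incidences. Suppose that each member of a subfamily $\mathcal U^*$ has at most $k$ rows, including $D$ designated rows of $T$. Suppose also that no row is designated more than $\omega$ times, and that $|\mathcal U^*|D/\omega\gtrsim PR^\beta$. Then some selection $\mathcal U'$ satisfies*

$$|\mathcal U'\cap\mathcal U^*|\gtrsim|\mathcal U^*|\min\{1,DR^{-\beta}\},\qquad\frac{|\mathcal U'|}{|\mathcal U'\cap\mathcal U^*|}\lesssim\frac{Z}{RD|\mathcal U^*|}.$$

*Proof.* The heavy rows form a generated set, so at most $k/R$ of them lie in $T$. They account for at most $\omega k/R\le|\mathcal U^*|D/4$ designated incidences. So half of the members of $\mathcal U^*$ retain at least $D/2$ designated rows. By (6), each of these members holds $\gtrsim nD$ distinct slots of $S^*$.

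By (7), $D\le k/R$. Use $q=\min\{P,\lceil k/(RD)\rceil\}$ random slots, so that $qDR/k\le2$. Each such member is selected with probability $\gtrsim qDR/k\ge\min\{1,DR^{-\beta}\}$. By (6), $\lesssim qZ/k$ members are selected in every outcome. Take an outcome that attains the expectation. □

The next lemma returns to the original members after one or two intersections. It therefore avoids paying again for the $f$ variables of each row.

**Lemma 7.** *Suppose that $t=1$ and $\beta>1$, or that $t=2$ and $1/2<\beta<1$. Let a family have type $(y,e,\gamma)$ with $y+1\ge t\beta$ and $L+\gamma\le t$. Then $e'=e+\gamma+L-t$ is positive, and the family yields one of type $(y+1-t\beta,e',\gamma)$.*

*Proof.* It suffices to select $\mathcal U'$ with

$$|\mathcal U'\cap\mathcal U^*|\gtrsim R^{1-t\beta}|\mathcal U^*|,\qquad|\mathcal U'|\lesssim R^{e'-\delta}|\mathcal U'\cap\mathcal U^*|.\tag{11}$$

The second inequality forces $e'>0$.

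For $t=1$ we have $H\lesssim DR^{1-\delta}$, so the members of $\mathcal U^*$ have at most $k$ rows. Lemma 6 with $Z\le|\mathcal U|H$ gives (11).

Let $t=2$. First thin with $P$ random slots. The thinned family has $Z'\lesssim|\mathcal U|HP/k$ incidences. Say that a designated incidence *survives* if one of its marked slots is drawn. As in Lemma 6, heavy rows account for at most a quarter of the designated incidences. So the expected number of survivors is $\gtrsim|\mathcal U^*|DPR/k$.

Classify the members by their numbers of survivors, ignoring those far below the average. We obtain an outcome, a number $D'$, and a subfamily $\mathcal U^\circ\subseteq\mathcal U^*$ whose members have at least $D'$ survivors each, with

$$D'\gtrsim DPR/k,\qquad|\mathcal U^\circ|D'\gtrsim|\mathcal U^*|DPR/k.\tag{12}$$

In particular $|\mathcal U^\circ|D'/\omega\gtrsim PR^\beta$. We claim that the thinned members of $\mathcal U^\circ$ have at most $k$ rows, and that we can arrange $D'\lesssim DPR/k$ or $D'<R^\beta$.

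**Case $H\le k$:** The size bound is immediate. By (6), the number of survivors in one member is bounded by a sum of $P$ independent terms, each $\lesssim1$, with total mean $O(DPR/k)$. Also $DPR/k\gtrsim1$ because $\beta<1$. By a Chernoff bound, counts above $\ell^{O(1)}DPR/k$ contribute negligibly to the expectation. Excluding them before the classification gives $D'\lesssim DPR/k$.

**Case $H>k$:** By (6) and (12), every thinned member has $\lesssim PH/k\lesssim D'R^{1-\delta}$ rows. So those of $\mathcal U^\circ$ have at most $k$ rows.

Suppose $D'\ge R^\beta$. Draw $q=\lceil PR^\beta/D'\rceil\le P$ random thinned members of $\mathcal U^\circ$. A row that survives in $\omega_i$ members of $\mathcal U^\circ$ has $q\omega_i/|\mathcal U^\circ|\lesssim1$. It therefore lies in the union of the drawn members with probability $\gtrsim q\omega_i/|\mathcal U^\circ|$. Some union thus contains $\gtrsim qD'$ rows of $T$ and has type $(\beta,1)$. This contradicts (10), and the claim follows.

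Apply Lemma 6 to the thinned family and $\mathcal U^\circ$. By (12) and the claim, the number of selected members of $\mathcal U^\circ$ is

$$\gtrsim|\mathcal U^\circ|\min\{1,D'R^{-\beta}\}\gtrsim|\mathcal U^*|\min\{1,DR^{-2\beta}\}\gtrsim R^{1-2\beta}|\mathcal U^*|.$$

The ratio in Lemma 6 is $\lesssim|\mathcal U|H/(R^2D|\mathcal U^*|)\lesssim R^{e'-\delta}$. Keeping the corresponding original members gives (11). □

*Proof of Lemma 1.* We derive a contradiction after boundedly many operations. That bound defines $C_1$.

**The start.** Put $t=1$ if $L\le1$ and $t=2$ otherwise. In the second case $\beta<1-\eta$ and $L<2$. In both cases $k\ge PR^{t\beta}$. Lemma 4(c), or Lemma 5(a) if $\Gamma=0$, gives a set of type $(\min\{1+\Gamma,t\beta\},L)$. Hence $L>0$.

If $1+\Gamma\ge t\beta$, then $t-1$ applications of Lemma 5(a) contradict (10). So

$$\alpha:=t\beta-1>\Gamma.$$

Put $G=1-(t-1)\beta$ and $\lambda=L-t+1>0$. The parameters are as follows.

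- If $t=1$, then $G=1$ and $\lambda=1-\eta-\alpha$.
- If $t=2$, then $\eta<G<1/2$, $\alpha=1-2G$ and $\lambda=G-\eta$.

In either case $\eta<1$, so the proof is complete for $\varphi=\infty$. For finite $\varphi$, the condition $\mu<\mu(\varphi)$ says

$$\varphi(1-2\eta)<\eta,\qquad\varphi(1-\eta)<1.\tag{13}$$

Both inequalities hold for values of $\varphi$ slightly above $\eta$. So we may assume from the outset that $\varphi>\eta$.

**Two inequalities.** Define $\tau=(\lambda+\varphi)/G$ and $\sigma=1-\lambda-\tau\alpha$. We show that $\sigma$ is at least a positive constant depending only on $\varphi$ and $\mu$, and that $\sigma>\lambda$ when $t=2$.

For $t=1$ we have $\sigma=\alpha^2+(\eta-\varphi)\alpha+\eta$, which is positive at $\alpha=0$. It suffices to check that $\varphi<\alpha+\eta+\eta/\alpha$ on $(0,1-\eta]$.

- If $\sqrt\eta\ge1-\eta$, the minimum of the right side is $1/(1-\eta)$.
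- Otherwise $1-2\eta>\eta(1-\eta)>\eta^{3/2}$, and the right side is at least $\eta+2\sqrt\eta>\eta/(1-2\eta)$.

In both cases (13) applies.

For $t=2$ we have $\tau>1$ and, by (13),

$$\sigma-\lambda=2\eta-\frac{(1-2G)(\varphi-\eta)}G\ge2\eta-\frac{(1-2\eta)(\varphi-\eta)}\eta>0.$$

**A phase.** A *state* $(y,E)$ is a set of type $(y+1,E+L)$ with

$$0\le y<\alpha,\qquad0\le E\le\tau(y-\Gamma).\tag{14}$$

The initial set gives the state $(\Gamma,0)$. From a state we proceed as follows.

1. Apply Lemma 5(a) $t-1$ times, reaching type $(y+G,E+\lambda)$. Here $E+\lambda\le\tau\alpha+\lambda<1$.
2. Apply Lemma 5(c), reaching a family of type $(y+G,E+\lambda+\varphi',\gamma)$.
3. Apply Lemma 7 $r=\lfloor(y+G)/\alpha\rfloor$ times.
4. Apply Lemma 5(b).

Since $\gamma\le\Gamma<\alpha$, we have $1-\lambda-\gamma\ge\eta$ for both values of $t$. So Lemma 7 is applicable, and each application lowers the second coordinate by at least $\eta$. If $r$ exceeds $(1+\varphi)/\eta$, a contradiction appears within boundedly many applications.

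Suppose $\gamma=0$ or $r=0$. Then $\gamma+\varphi'\le\varphi$, and the phase ends at

$$y'=y+G-r\alpha,\qquad E'=E+\lambda+\varphi'+\gamma-r(1-\lambda)\ge0.$$

We have $E'-\tau y'\le E-\tau y-r\sigma$, so (14) is preserved.

Suppose instead that $\gamma>0$ and $r\ge1$. Then $\gamma+\varphi'=g\le\min\{\varphi,\Gamma\}$, and we reach a contradiction within this phase.

**Case $t=2$:** After the first application of Lemma 7, the second coordinate is

$$E+\lambda+g-(1-\lambda)\le\tau(\alpha-\Gamma)+\Gamma+2\lambda-1\le\lambda-\sigma<0.$$

This contradicts Lemma 7.

**Case $t=1$:** After $r$ applications, the second coordinate is at most $E+\lambda+rg-r(\alpha+\eta)$. We have $r\alpha>y+1-\alpha$, so $\lambda-r\alpha<-y-\eta$. Also $\tau\le1+\eta/\alpha$ because $\sigma>0$. By (14), the coordinate is therefore less than

$$(1+\eta/\alpha)(y-\Gamma)-y-\eta+r(g-\eta)\le-\frac{g(\alpha+\eta)}\alpha+r(g-\eta).$$

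This is non-positive if $g\le\eta$. Otherwise use $r\le(1+\alpha)/\alpha$, which bounds it by

$$\frac{g(1-\eta)-\eta(1+\alpha)}\alpha\le\frac{g(1-2\eta)-\eta}\alpha<0.$$

Here we used $g\le\alpha$, $g\le\varphi$ and (13). Again Lemma 7 is contradicted.

**Termination.** The potential $E-\tau y$ starts at or below 0 and stays above $-\tau\alpha>-1$. It never increases, and it drops by at least $\sigma$ whenever $r\ge1$. A phase with $r=0$ raises $y$ by $G\ge\eta$, so at most $1/\eta$ such phases are consecutive. Only boundedly many phases can be completed, which is the final contradiction. Thus Step 2 always finds an advance. □

## 4 Lower bound

We compare two distributions on 0–1 matrices with $n$ columns and a random number of rows, listed in random order. A *test of degree $D$* is a sum of functions, each depending only on the number of rows and on at most $D$ columns. Polynomials of degree $D$ in the entries are such tests. Following [10, 13], put

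$$\mathrm{Adv}_D=\sup\{\mathbb E_{\mathbb P}F\mid F\text{ is a test of degree }D,\ \mathbb E_{\mathbb Q}F^2\le1\}.$$

If $\mathrm{Adv}_D=1+o(1)$, then the two means of every such test differ by $o(1)$ times its standard deviation under $\mathbb Q$.

Fix $\varphi\in(0,\infty)$ and $\varepsilon\in(0,1/2)$. Let $t=1$ if $\varphi\ge(1+\sqrt5)/2$, and $t=2$ otherwise. Put

$$\beta=\frac{1+\varphi}{t(1+\varphi)-1},\qquad\kappa=\beta+1,\qquad\mu=\kappa+t+\varepsilon=\mu(\varphi)+\varepsilon.$$

For large $R$, rounding to integers where necessary, set

$$B=R^\beta,\quad k=R^\kappa,\quad n=R^{\kappa+\varphi},\quad q=R^{-\kappa},\quad d=\lceil\mu/\varepsilon\rceil.$$

A matrix defines an instance of PSMCP with unit costs, all requirements equal to $d$, and $p=m-k$.

Under $\mathbb Q$, the number of rows is Poisson with mean $R^\mu$, and the entries are independent and equal to 1 with probability $q$.

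To define $\mathbb P$, choose a random set $S$ of $B$ columns and a list $\mathcal H$ of $k$ independent uniform $d$-subsets of $S$, called *edges*. For $O\subseteq S$, call an edge $e$ *large in $O$* if $|e\cap O|>t$. Let $\varepsilon_1\gg\delta>0$ be small constants fixed below, and put $D=R^\delta$. Condition $\mathcal H$ on two events.

- **(H1)** Every $J\subseteq S$ with $|J|\le t$ lies in at most $2k(d/B)^{|J|}$ edges.
- **(H2)** Every $O\subseteq S$ with $|O|\le D$ has $\sum_{e\text{ large in }O}(\beta|e\cap O|-\kappa)\le(\beta+\varepsilon_1)|O|$.

For an edge $e$, define a signed measure on the subsets of $e$ of size at most $t$:

$$\nu_e(J)=(-1)^{t-|J|}\binom{d-|J|-1}{t-|J|}.$$

For $t\in\{1,2\}$, direct calculation gives

$$\sum_{J\supseteq I}\nu_e(J)=1\qquad(I\subseteq e,\ |I|\le t).\tag{15}$$

Under $\mathbb Q$, the number of rows with trace $J$ on $S$ is Poisson with mean $\Lambda_J=R^\mu q^{|J|}(1-q)^{B-|J|}$. Under $\mathbb P$, use independent Poisson counts with means $\Lambda_J-\sum_e\nu_e(J)$, and add one row with trace $e$ for each edge. Entries outside $S$ are drawn as under $\mathbb Q$. The means are positive, because (H1) and $Bq=o(1)$ give $\sum_e|\nu_e(J)|=O(R^{-\varepsilon}\Lambda_J)$.

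**Theorem 2.** *For every $\varphi\in(0,\infty)$ and $\varepsilon\in(0,1/2)$, the constants $\varepsilon_1,\delta>0$ can be chosen so that the following hold as $R\to\infty$.*

*(a) Under both distributions, $f=\Theta(R^\varphi)$ and $p=\Theta(R^{\mu(\varphi)+\varepsilon})$ with probability $1-o(1)$.*

*(b) Under $\mathbb P$, $OPT\le B$. Under $\mathbb Q$, $OPT\ge R^{1-\varepsilon}B/2$ with probability $1-o(1)$.*

*(c) $\mathrm{Adv}_D=1+o(1)$ for $D=R^\delta$.*

*Proof.* We first check that the conditioning has probability $1-o(1)$. Since $\kappa>t\beta$, (H1) follows from Chernoff bounds.

For (H2), let $|O|=b\le D$. Each summand lies between $t\beta-1>0$ and $d\beta$. So a violation is witnessed by a list of $O(b)$ traces $J_1,J_2,\ldots\subseteq O$, and there are $R^{O(\delta b)}$ such lists. Distinct edges have these traces with probability at most

$$\prod_ik(d/B)^{|J_i|}.\tag{16}$$

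The probability of a violation is therefore at most $\sum_{b\ge1}B^bR^{O(\delta b)-(\beta+\varepsilon_1)b}$. This is $o(1)$ for small $\delta$.

**(a) and (b):** Part (a) follows from Chernoff bounds. Under $\mathbb P$, the set $S$ satisfies the $k$ added rows. Under $\mathbb Q$, a fixed set of $s=\lfloor R^{\kappa-\varepsilon}\rfloor$ columns satisfies a Poisson number of rows, with mean at most $R^\mu(sq)^d\le1$. This number reaches $k$ with probability at most $1/k!$. A union bound over the at most $n^s$ sets proves (b).

**(c):** We first bound the divergence on a few columns. Fix $S$, $\mathcal H$ and $O\subseteq S$ with $|O|=b\le D$. Let $\mathcal L_O$ be the likelihood ratio of the number of rows together with the columns in $O$. All norms are taken in $L^2(\mathbb Q)$.

The counts of the traces $J\subseteq O$ are independent. Under $\mathbb Q$ they are Poisson with means $\lambda_J=(1-o(1))R^{\mu-\kappa|J|}$. Under the planted law they have the form $h_J+\mathrm{Poisson}(\lambda_J-\nu_J)$. Here $h_J$ counts the edges with trace $J$, and $\nu$ is the image of $\sum_e\nu_e$ under intersection with $O$.

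Consider one such count $X$. Its Charlier polynomials under $\mathrm{Poisson}(\lambda)$ have generating function $(1+w)^Xe^{-\lambda w}$, whose planted mean is $(1+w)^he^{-\nu w}=\sum_ra_rw^r$. By Parseval's identity, the squared norm of its likelihood ratio is

$$\sum_ra_r^2\,r!\,\lambda^{-r}=\mathbb E\big|(1+W)^he^{-\nu W}\big|^2,\tag{17}$$

where $W$ is a centered complex Gaussian with $\mathbb E|W|^2=1/\lambda$.

Suppose $|J|\le t$. By (15), an edge that is not large in $O$ contributes equally to $h_J$ and $\nu_J$. By (H2), only $O(b)$ edges are large. Thus $\Delta:=|h_J-\nu_J|=O(b)$. Also $h_J=O(R^{-\varepsilon}\lambda_J)$ by (H1), and $\lambda_J\ge R^\varepsilon$. Now

$$\big|(1+w)^he^{-\nu w}\big|^2\le e^{h|w|^2+2\Delta|w|}\le e^{(h+\Delta\sqrt\lambda)|w|^2+\Delta/\sqrt\lambda}.$$

Since $|W|^2$ is exponentially distributed, (17) is $1+O((b+1)R^{-\varepsilon/2})$. There are at most $(b+1)^2$ such sets $J$. For $\delta<\varepsilon/6$, their product is $1+o(1)$.

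Suppose $|J|>t$. Then $\nu_J=0$ and $\lambda_J<1$, so (17) is at most $(4h_J/\lambda_J)^{h_J}$. Altogether,

$$\|\mathcal L_O\|^2\le(1+o(1))\prod_{e\text{ large in }O}\frac{O(b)}{\lambda_{e\cap O}}.\tag{18}$$

We next average $\|\mathcal L_O\|$ over $\mathcal H$. By (16) and (18), a large edge with $|e\cap O|=u$ contributes a factor $R^{v(u)/2+O(\delta)}$, where

$$v(u)=2(\kappa-u\beta)-(\mu-u\kappa).$$

Put $\chi=(1+\varphi-\beta)/\beta>0$. The choice of $\beta$ gives $v(t+1)=\chi(t\beta-1)-\varepsilon$, and $v$ has slope $1-\beta\le\chi\beta$. Hence $v(u)\le\chi(u\beta-\kappa)-\varepsilon$ for all $u>t$. Since $u\le d$, there is a constant $\chi'\in(0,\chi)$ with $v(u)\le\chi'(u\beta-\kappa)$ for $t<u\le d$.

Choose $\varepsilon_1$ so that $\chi'(\beta+\varepsilon_1)<\chi\beta$. Summing over the lists of traces allowed by (H2) gives, for $b\ge1$,

$$\big(\mathbb E_{\mathcal H}\|\mathcal L_O\|\big)^2\le R^{\chi'(\beta+\varepsilon_1)b+O(\delta b)}.\tag{19}$$

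Given the number of rows, the columns are independent under $\mathbb Q$. So $\mathrm{Adv}_D^2$ is the sum of the squared norms of the Efron–Stein components of $d\mathbb P/d\mathbb Q$ on the column sets $O$ with $|O|\le D$. The empty set contributes $1+o(1)$ by (18).

For fixed $S$ and $\mathcal H$, the component on $O$ vanishes unless $O\subseteq S$, and then its norm is at most $\|\mathcal L_O\|$. The event $O\subseteq S$ has probability at most $(B/n)^{b}$. By the triangle inequality, (19) and $B^2/n=\Theta(R^{-\chi\beta})$,

$$\mathrm{Adv}_D^2\le1+o(1)+\sum_{b=1}^{D}R^{-\chi\beta b+\chi'(\beta+\varepsilon_1)b+O(\delta b)}.$$

The sum is $o(1)$ for sufficiently small $\delta$. □

**Hypothesis.** *For every $\varphi$ and $\varepsilon$ in Theorem 2, no randomized polynomial-time algorithm distinguishes $\mathbb P$ from $\mathbb Q$ with success probability $1-o(1)$.*

This is what the low-degree heuristic [10, 13] predicts from Theorem 2(c). We do not derive it from a standard worst-case assumption, and general forms of that heuristic have counterexamples [3].

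**Corollary 2.** *Assume the Hypothesis, and fix $\psi,\varepsilon'>0$. No polynomial-time algorithm has ratio $p^{\theta(\psi)-\varepsilon'}+O(\log m)$ on all instances with $f\le p^\psi$. No polynomial-time algorithm has ratio $f$ on all instances with $p\le f^{11/3+\varepsilon'}$. Both statements hold for PSMCP with unit costs and a constant requirement.*

*Proof.* For the first statement, take $\varphi$ slightly below $\psi/\theta(\psi)$ and $\varepsilon$ small. Then $\varphi/(\mu(\varphi)+\varepsilon)<\psi$ and $(1-\varepsilon)/(\mu(\varphi)+\varepsilon)>\theta(\psi)-\varepsilon'$. For the second, take $\varphi$ slightly below 1 and $\varepsilon<1-\varphi$ small. In each case the instances of Theorem 2 obey the stated restriction, and their gap exceeds the stated ratio. The algorithm would therefore distinguish $\mathbb P$ from $\mathbb Q$. □

## 5 Conclusion

For PCIP with $f\le R^\varphi$ and $R$ at least a suitable power of $\log(4pf)$, we obtained the ratios $\max\{f,R\}$ and $R+O(\log m)$. The running time is polynomial up to $p=R^{\mu(\varphi)-\varepsilon}$, and its exponent grows linearly in $p$ beyond that point. A low-degree lower bound matches both branches of the curve $\mu(\varphi)$. Under the Hypothesis of Section 4, the polynomial-time approximation exponent is therefore exactly (3), and the question of [15, 18] has its threshold at $p=f^{11/3}$.

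We have not shown that the running time above the curve is optimal. It also remains open whether the lower bound follows from a standard worst-case assumption.
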